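# A short proof of the average performance formula for the sparsest approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Let $A$ be an $N\times M$ dictionary of rank $N$, and let $d$ be uniformly distributed in the ball of radius $\theta$ of a norm on $\mathbb R^N$. Malgouyres and Nikolova showed that, for $0\le K\le N$, the probability that $K$ columns of $A$ suffice to approximate $d$ within a tolerance $\tau$, measured in a second arbitrary norm, is**
$$\boldsymbol C_K(\tau/\theta)^{N-K}+o\big((\tau/\theta)^{N-K}\big)\quad\text{as }\tau/\theta\to0,$$
**with an explicit constant $\boldsymbol C_K>0$. We prove this theorem in full generality with one linear change of variables and dominated convergence. The volume estimates for cylinders and for their pairwise intersections, which make up the original proof, are not needed.**

**As a separate complement, we show for $1\le K\le N-1$ that the leading term is an upper bound for all $\tau,\theta>0$, and that its relative error is at most an explicit multiple of $\tau/\theta$.**

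***Index Terms*—sparsest approximation, $\ell_0$ minimization, average performance, union of subspaces, Minkowski content.**

## I. The sparsest approximation of random data

Fix a matrix $A\in\mathbb R^{N\times M}$ of rank $N$ and two norms $\|.\|$ and $f_d$ on $\mathbb R^N$, with closed unit balls $B$ and $D$ respectively. For $d\in\mathbb R^N$ and $\tau>0$, the sparsest approximation problem is
$$(\mathcal P_d):\qquad \text{minimize }\ \ell_0(u)\ \text{ over } u\in\mathbb R^M \text{ such that }\ \|Au-d\|\le\tau,$$
where $\ell_0(u)$ counts the non-zero entries of $u$. We write $\mathrm{val}(\mathcal P_d)$ for the minimum.

The Average Performance in Approximation methodology of Malgouyres and Nikolova [1]–[3] draws $d$ uniformly from $\theta D$, with $\theta>0$, and rates the model by the probabilities $\mathbb P(\mathrm{val}(\mathcal P_d)\le K)$. Their main theorem gives the leading term of these probabilities as
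$$\varepsilon\stackrel{\rm def}{=}\tau/\theta\to0 .$$

The favorable data form a union of overlapping cylinders. We assign each datum to the first cylinder that contains it. We then rescale each piece by $\theta$ along its axis and by $\tau$ across it. This extracts the factor $\varepsilon^{N-K}$ exactly, and the limit of what remains can be read off pointwise. Section II contains the whole proof.

## II. The main result and its proof

Fix $K\in\{0,\dots,N\}$. Let $V_1,\dots,V_m$ be the distinct $K$-dimensional subspaces spanned by columns of $A$, the empty family spanning $\{0\}$. Set
$$\rho_i(x)\stackrel{\rm def}{=}\min_{v\in V_i}\|x-v\|,\qquad W_i\stackrel{\rm def}{=}P_{V_i^\perp}(B),$$
where $P_{V_i^\perp}$ is the orthogonal projector onto $V_i^\perp$. The function $\rho_i$ is a continuous seminorm that vanishes exactly on $V_i$. The set $W_i$ is compact, and for $w\in V_i^\perp$,
$$w\in W_i\iff\rho_i(w)\le1, \tag{1}$$
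since both sides say that $w+V_i$ meets $B$.

Each $V_i$ is spanned by $K$ columns. Conversely, as $\mathrm{rank}(A)=N$, the span of at most $K$ columns can be enlarged to some $V_i$ by adding columns. Hence $m\ge 1$, $\{Au:\ell_0(u)\le K\}=\bigcup_iV_i$, and
$$\mathrm{val}(\mathcal P_d)\le K\iff \rho_i(d)\le\tau\ \text{ for some } i. \tag{2}$$

Let $\mathbb L^k$ denote Lebesgue measure on a $k$-dimensional Euclidean space, with $\mathbb L^0(\{0\})=1$. The constant of [1] is
$$\boldsymbol C_K=\frac1{\mathbb L^N(D)}\sum_{i=1}^m\mathbb L^K(V_i\cap D)\,\mathbb L^{N-K}(W_i). \tag{3}$$
It is finite and positive, because $V_i\cap D$ and $W_i$ are compact neighborhoods of $0$ in $V_i$ and $V_i^\perp$.

**Theorem 1** (Malgouyres and Nikolova [1, Theorem 2]). *Let $A$ be an $N\times M$ matrix of rank $N$, let $\|.\|$ and $f_d$ be norms on $\mathbb R^N$, and let $d$ be uniformly distributed in $\theta D$. For every $K\in\{0,\dots,N\}$,*
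$$\mathbb P(\mathrm{val}(\mathcal P_d)\le K)=\boldsymbol C_K\,\varepsilon^{N-K}+o(\varepsilon^{N-K})\qquad\text{as }\varepsilon=\tau/\theta\to0 .$$

*Proof.* (i) *An exact formula.* By (2), the data in $\theta D$ with $\mathrm{val}(\mathcal P_d)\le K$ form the disjoint union of the Borel sets
$$E_i=\{x:\ f_d(x)\le\theta,\ \ \rho_i(x)\le\tau,\ \ \rho_j(x)>\tau\ \text{ for all } j<i\}.$$
In $E_i$, substitute $x=\theta v+\tau w$ with $(v,w)\in V_i\times V_i^\perp$. The Jacobian is $\theta^K\tau^{N-K}$, and $\rho_i(x)=\tau\rho_i(w)$. By (1) and homogeneity, $E_i$ becomes
$$F_i(\varepsilon)=\{(v,w)\in V_i\times W_i:\ f_d(v+\varepsilon w)\le1,\ \ \rho_j(v+\varepsilon w)>\varepsilon\ \text{ for all } j<i\}.$$
Dividing by $\mathbb L^N(\theta D)=\theta^N\mathbb L^N(D)$ gives
$$\mathbb P(\mathrm{val}(\mathcal P_d)\le K)=\frac{\varepsilon^{N-K}}{\mathbb L^N(D)}\sum_{i=1}^m\mathbb L^N\big(F_i(\varepsilon)\big). \tag{4}$$

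(ii) *The limit.* Almost every $v\in V_i$ satisfies $f_d(v)\ne1$ and $\rho_j(v)>0$ for all $j<i$. Indeed, the exceptions lie on the unit sphere of a norm on $V_i$ or in one of the proper subspaces $V_i\cap V_j$, and these sets are $\mathbb L^K$-null. Fix such a $v$ and any $w\in W_i$. By continuity of $f_d$ and of the $\rho_j$, for all small enough $\varepsilon$,
$$(v,w)\in F_i(\varepsilon)\iff v\in D .$$
Thus the indicator of $F_i(\varepsilon)$ converges almost everywhere to that of $(V_i\cap D)\times W_i$.

For $\varepsilon\le1$, all the sets $F_i(\varepsilon)$ lie in the bounded set $\{v\in V_i: f_d(v)\le1+\max_{W_i}f_d\}\times W_i$. Dominated convergence therefore yields
$$\mathbb L^N\big(F_i(\varepsilon)\big)\longrightarrow\mathbb L^K(V_i\cap D)\,\mathbb L^{N-K}(W_i).$$
With (3) and (4), this proves the theorem. $\square$

*Remark 1:* The extreme values of $K$ need no separate argument. For $K=0$ and $K=N$ we have $m=1$, and one of $V_1$, $V_1^\perp$ is $\{0\}$. When $K=0$, the exceptional set in (ii) is empty.

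## III. A non-asymptotic complement

This section is not part of the proof of Theorem 1. It shows that (4) also gives explicit bounds, a question raised in [1, Remark 1]. Define
$$\delta=\max_Bf_d,\qquad \gamma_{ij}=\max_{V_i\cap D}\rho_j\quad(j<i),\qquad \Lambda=\delta+\max_i\sum_{j<i}\frac2{\gamma_{ij}} .$$
Each $\gamma_{ij}$ is positive because $V_i\not\subset V_j$.

**Proposition 1.** *Under the hypotheses of Theorem 1, let $1\le K\le N-1$. For all $\tau,\theta>0$,*
$$(1-K\Lambda\varepsilon)\,\boldsymbol C_K\,\varepsilon^{N-K}\ \le\ \mathbb P(\mathrm{val}(\mathcal P_d)\le K)\ \le\ \boldsymbol C_K\,\varepsilon^{N-K}.$$

*Proof.* Fix $i$ and $w\in W_i$, and choose $b\in B\cap(w+V_i)$. Put $Q=V_i\cap D$ and $q=\mathbb L^K(Q)$. The slice of $F_i(\varepsilon)$ over $w$ is a translate of
$$S=\{v\in V_i:\ f_d(v+\varepsilon b)\le1,\ \ \rho_j(v+\varepsilon b)>\varepsilon\ \text{ for all } j<i\}.$$
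By (4) and Fubini's theorem, it suffices to show that $(1-K\Lambda\varepsilon)q\le\mathbb L^K(S)\le q$.

(i) *Upper bound.* The set $S$ lies in the compact convex set $G=\{v\in V_i:f_d(v+\varepsilon b)\le1\}$, which we may assume non-empty. The triangle inequality gives $\frac12(G-G)\subset Q$. The Brunn–Minkowski inequality [4] states that
$$\mathbb L^K(X+Y)^{1/K}\ge\mathbb L^K(X)^{1/K}+\mathbb L^K(Y)^{1/K}$$
for non-empty compact convex sets $X,Y\subset\mathbb R^K$. Taking $X=G/2$ and $Y=-G/2$ gives $\mathbb L^K(G)\le q$.

(ii) *Lower bound.* We may assume $\Lambda\varepsilon<1$, since otherwise the bound is trivial. Put $r=1-\delta\varepsilon$. As $f_d(b)\le\delta$ and $\rho_j(b)\le1$,
$$S\supset\{v\in rQ:\ \rho_j(v)>2\varepsilon\ \text{ for all } j<i\}. \tag{5}$$
Fix $j<i$ and put $t=2\varepsilon/\gamma_{ij}$, so that $0<t<r$. Choose $z\in Q$ with $\rho_j(z)=\gamma_{ij}$. By the Hahn–Banach theorem, there is a linear form $\varphi$ on $V_i$ with $|\varphi|\le\rho_j$ and $\varphi(z)=\gamma_{ij}$. The set
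$$H=tz+\{v\in(r-t)Q:\ \varphi(v)>0\}$$
lies in $rQ$, satisfies $\varphi>2\varepsilon$, and has measure $(r-t)^Kq/2$ because $Q=-Q$. So $H$ and $-H$ are disjoint subsets of $rQ$ on which $\rho_j>2\varepsilon$. The $j$-th condition in (5) therefore removes from $rQ$ a measure of at most $(r^K-(r-t)^K)q\le Ktq$. Finally $r^K\ge1-K\delta\varepsilon$, and summing the losses over $j<i$ gives the bound. $\square$

*Remark 2:* The order of the relative error cannot be improved in general. Take $N=2$, $K=1$, $A$ the identity, and the $\ell_\infty$ norm for both norms. Then $\boldsymbol C_1=2$, and the probability equals $2\varepsilon-\varepsilon^2$ for $\varepsilon\le1$.

## IV. Relation to earlier work

### A. Reminder on the original proof

The problem, the descriptions (1) and (2), the constant (3) and Theorem 1 are all due to Malgouyres and Nikolova. Their proof is outlined in [1] and developed in [2]; see also the note [3]. It has three components:

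- two-sided bounds for one truncated cylinder, obtained from an auxiliary norm on $V_i^\perp$ and inner and outer product sets [2, Lemma 1 and Proposition 1];
- a bound for the intersection of two cylinders, obtained by building a further norm and enclosing the intersection in a cylinder around $V_i\cap V_j$ [2, Proposition 2];
- the combination of these estimates into bounds for the union.

The product coordinates that we use already appear in the first component. The difference is that we apply them to the disjoint pieces $E_i$, overlaps and truncation included, before making any estimate. The boundary of the data ball and the other subspaces then matter only as null subsets of $V_i$, and one limit replaces all three components.

The report [2] also contains non-asymptotic bounds. Its upper bound carries an extra factor of the form $(1+c\varepsilon)^K$, which Proposition 1 removes.

### B. The intersection estimate

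The second component is the delicate one. In the arXiv text of [2], it relies on the decomposition (equation (28) there)
$$(V\cap V')^\perp=(V^\perp\cap V'^\perp)\oplus(V^\perp\cap V')\oplus(V\cap V'^\perp).$$
This fails for two distinct non-orthogonal lines in the plane, where the left side is $\mathbb R^2$ and the right side is $\{0\}$. A bound on the overlap has to depend on the relative position of the subspaces: two strips of Euclidean half-width $\tau$ crossing at an angle $\alpha$ share an area $4\tau^2/\sin\alpha$. The proof in Section II needs no such bound. In Proposition 1, the relative position enters through $\gamma_{ij}$.

### C. Minkowski content

Rescaling the normal directions is a classical device for computing volumes of tubes, familiar from Weyl's formula [5]. The partition by first occurrence is equally standard, and the upper bound in Section III is Brunn's principle on central sections. We claim none of these tools as new.

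The Euclidean Minkowski content of compact rectifiable sets is computed in [6, Theorem 3.2.39]. Anisotropic versions are due to Lussardi and Villa [7] in codimension one, and to Fryš [8] in higher codimension. Fryš proves that, for $1\le K\le N-1$ and a compact $K$-rectifiable set $X$ with approximate tangent spaces $T_xX$,
$$\varepsilon^{K-N}\,\mathbb L^N(X+\varepsilon B)\longrightarrow\int_X\mathbb L^{N-K}\big(P_{(T_xX)^\perp}(B)\big)\,d\mathcal H^K(x),$$
where $\mathcal H^K$ is Hausdorff measure. For these $K$, Theorem 1 can also be derived by taking $X=rD\cap\bigcup_iV_i$ with $r$ close to $1$. That route places the difficulty in a much more general theorem of geometric measure theory. The case of a single flat convex body is treated directly in [8, Lemma 2.7], by Fubini's theorem with inner and outer approximations. None of these results is used above.

## V. Conclusion

For any full-rank dictionary and any two norms, the probability of a $K$-sparse approximation is exactly $(\tau/\theta)^{N-K}$ times the normalized sum of volumes in (4). Dominated convergence identifies the limit of that sum as $\boldsymbol C_K$, which proves the theorem of Malgouyres and Nikolova. For $1\le K\le N-1$, slicing the same sets gives explicit bounds at every tolerance.
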